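\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newcommand{\C}{\mathbf{C}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Mn}{\mathbf{M}^n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\RE}{Re}

\begin{document}
\title{A sharp error bound for matrices whose fields of values are nearly disks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A disk matrix is one whose field of values is a disk centered at zero. Lewis and Overton
showed that, around certain disk matrices, this class is a manifold cut out by regular
equations in the support function of the field of values. We determine how much of that
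regularity survives globally. If a complex $n$-by-$n$ matrix ($n\ge2$) has numerical radius
one, and its support function varies by $\delta$, then its Frobenius distance to the disk
matrices is at most an absolute constant times $\delta^{1/(n-1)}$. Explicit examples show
that the exponent is best possible in every dimension. The bound follows from a quantitative
form of Anderson's theorem. Around a nonzero disk matrix, a linear bound holds exactly when
the hypothesis of Lewis and Overton does; otherwise no exponent above $1/2$ is possible. We
also find the exact exponential rate, in $n$, of the least value of $\delta$ among matrices
with numerical radius one and a fixed positive lower bound on the singular values.
\end{abstract}

\section{Introduction: disk matrices and distortion}

Let $\Mn$ denote the complex $n$-by-$n$ matrices, where $n\ge2$ throughout. The field of
values of $X\in\Mn$ is the compact convex set $W(X)=\{u^*Xu:\|u\|=1\}$. Its support function
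on the unit circle $\T$ is an eigenvalue \cite{Kip}:
\[
h_X(w)=\lambda_{\max}\big(\Phi(w^*X)\big),\qquad\text{where}\quad \Phi(X)=\tfrac12(X+X^*).
\]
The maximum of $h_X$ is the numerical radius $r(X)$. We call $X$ a \emph{disk matrix} when
$h_X$ is constant, so that $W(X)$ is a disk centered at zero. Write $\cA$ for the closed cone
of disk matrices, and $\cB$ for those with numerical radius one. Two natural measures of
failure to lie in $\cA$ are the \emph{distortion} and the \emph{distance},
\[
\delta(X)=\max_\T h_X-\min_\T h_X,\qquad d(X)=\min_{Y\in\cA}\|X-Y\|.
\]
Here $\|\cdot\|$ is the Frobenius norm. We write $\|\cdot\|_2$ and $\sigma(\cdot)$ for the
largest and smallest singular values.

Lewis and Overton \cite{LO} discovered that minimizing the numerical radius often produces
disk matrices, and explained this through partial smoothness. Their main theorem concerns disk
matrices $X$ for which, for every $w\in\T$, the largest eigenvalue of $\Phi(w^*X)$ is simple,
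with eigenvector
\[
Gf(w),\qquad f(w)=(w,w^2,\ldots,w^n)^T,
\]
for a fixed invertible matrix $G$. Following Han and Lewis \cite{HL}, we call such matrices
\emph{strongly certified}. Around them, $\cA$ is a manifold of codimension $2n$, defined by
equating $2n+1$ values of the support function \cite[\S\S6--7]{LO}. Those equations have
independent gradients, so locally $d$ is bounded by a multiple of $\delta$.

The relationship between the two measures matters in computation. The experiments in
\cite[\S2]{LO} count a matrix as a disk matrix when its numerical radius and its inner
numerical radius differ by less than $10^{-7}$, and that difference is $\delta(X)$ whenever
$0\in W(X)$. It also bears on a classical rigidity theorem; see \cite{TY,GW}.

\begin{thm}[Anderson]\label{anderson}
If $X\in\Mn$ has numerical radius one and $W(X)$ contains more than $n$ points of $\T$, then
$X\in\cB$.
\end{thm}

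We ask what small distortion implies when no strongly certified matrix is known to be nearby.
Our main result is the inequality
\begin{equation}\label{headline}
d(X)\le 2^{11}\,\delta(X)^{1/(n-1)}\qquad\text{for all $X\in\Mn$ with $r(X)=1$},
\end{equation}
together with examples showing that, for each $n$, no larger exponent is valid with any
constant. The inequality remains true when $\delta(X)$ is replaced by the largest value of
$1-h_X$ at $n+1$ equally spaced points, so it is a stability theorem for Anderson's result.
Locally, we show that a nonzero disk matrix admits a linear bound if and only if it is strongly
certified. This is a counterpart, for error bounds, of the converse to the Lewis--Overton
theorem conjectured in \cite{HL}.

Since $d$ and $\delta$ are continuous and semi-algebraic, the \L ojasiewicz inequality
\cite{BCR} gives a bound like \eqref{headline} with an unspecified exponent and constant, both
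depending on $n$. We know of no earlier explicit bound. The extensions of Anderson's theorem in
\cite{GW,BSS,Lins} concern exact contact, in infinite dimensions or with other curves. The
nearest result in spirit is the sharp H\"older estimate of Badea and Crouzeix \cite{BC} for the
distance to the unitary matrices in terms of $r(X)$ and $r(X^{-1})$.

Our proof starts from Ando's factorization \cite{Ando}, which Crouzeix \cite{Cro} used to
describe disk matrices by singular matrix pencils. We then triangularize, a familiar way of
finding nearby singular pencils \cite{BHM,DNN}. Deleting the smallest diagonal entry, however,
gives only about half the correct exponent. The new step is to treat the diagonal entries in
pairs, changing the factorization as we do so.

We begin with the examples, in Section \ref{examples}. Section \ref{pencils} collects facts
about factorization, and Section \ref{blocks} treats a pair of diagonal entries. We prove the
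global bound in Section \ref{global} and the local results in Section \ref{local}. Section
\ref{invertible} shows that, as $n$ grows, the examples have the optimal exponential rate among
matrices with the same numerical radius and smallest singular value.

\section{Examples of nearly circular fields of values}\label{examples}

Every disk matrix is singular. Indeed, if $X\in\cB$, then $\det(I-\Phi(w^*X))$ vanishes on $\T$,
and its coefficient of $w^{-n}$ is $\det(-X/2)$. Hence $d(X)\ge\sigma(X)$ for all $X\in\Mn$.

For nonnegative weights $a_1,\ldots,a_n$, consider the cyclic shift
\[
S(a_1,\ldots,a_n)=
\begin{bmatrix}
0&a_1&&\\
&\ddots&\ddots&\\
&&0&a_{n-1}\\
a_n&&&0
\end{bmatrix}.
\]
The fields of values of these matrices are well studied; see \cite{CKLN} and its references.
The singular values are the weights. If some weight is zero, then the matrix is diagonally
unitarily similar to each of its unimodular multiples, so it is a disk matrix. Therefore
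\begin{equation}\label{shiftdist}
d\big(S(a_1,\ldots,a_n)\big)=\min_j a_j .
\end{equation}
We choose weights that make the Perron vector very small on one link of the cycle, and then use
the standard device of moving all dependence on $w$ onto that link. Let $U_{n-1}$ denote the
Chebyshev polynomial of the second kind, so that
$U_{n-1}(\cosh t)=\sum_{j=1}^n e^{(2j-n-1)t}$.

\begin{prop}[Small distortion at a given distance]\label{example}
Let $t\ge0$ and $s=1/\cosh t$. There is a number $a\ge s$ such that the matrix
$X=S(s,\ldots,s,a)$ satisfies $r(X)=1$, $d(X)=\sigma(X)=s$, and
\[
\delta(X)\le\frac{4}{n+U_{n-1}(1/s)}\le4e^{-(n-1)t}\le4s^{n-1}.
\]
Furthermore, $h_X(w)=1$ whenever $w^n=1$.
\end{prop}

\begin{proof}
Put $g_j=\cosh\big((j-\frac{n+1}{2})t\big)$ for $0\le j\le n+1$, and $a=sg_0/g_1\ge s$. Since
$s(g_{j-1}+g_{j+1})=2g_j$ and $g_j=g_{n+1-j}$, the positive vector $g=(g_1,\ldots,g_n)^T$
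satisfies $\Phi(X)g=g$. The entries of $X$ are nonnegative, so
$r(X)=\lambda_{\max}(\Phi(X))=1$ by the Perron--Frobenius theorem. Equation \eqref{shiftdist}
gives $d(X)=s$.

Let $k=\lfloor n/2\rfloor$. Given $w\in\T$, define $x_j=g_jw^j$ for $j\le k$ and
$x_j=g_jw^{j-n}$ for $j>k$. Then
\[
\|g\|^2h_X(w)\ \ge\ \RE(w^*x^*Xx)\ =\ \|g\|^2-sg_kg_{k+1}(1-\RE w^n).
\]
This proves the last claim. The product $g_kg_{k+1}$ is either $\cosh t$ or $\cosh^2(t/2)$, so
it is at most $1/s$. Hence $\delta(X)\le2/\|g\|^2$, and it remains to note that
$2\|g\|^2=n+U_{n-1}(\cosh t)$.
\end{proof}

For instance, $n=15$ and $s=1/2$ give $\delta(X)<4\times10^{-8}$. This matrix has numerical
radius one and passes the numerical test of \cite{LO}, yet no disk matrix is closer to it than
$1/2$. In dimension five, the choice $s=1/40$ passes the same test. These are worst cases, and
we do not suggest that they arose in the experiments of \cite{LO}.

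\section{Pencils and factorization}\label{pencils}

A \emph{pencil} is a matrix polynomial $L(w)=L_0+wL_1$, possibly rectangular. We write $L^*L$
for the function $L(w)^*L(w)$ of $w\in\T$. We call $L$ \emph{contractive} if
$L_0^*L_0+L_1^*L_1\preceq I$. In that case $\|L(w)\|_2\le\sqrt2$ on $\T$, and every submatrix of
$L$ is also contractive.

For any square matrix $X$, define
\[
M_X(w)=I-\Phi(w^*X)\qquad(w\in\T).
\]
Thus $r(X)\le1$ exactly when $M_X$ is positive semidefinite throughout $\T$, and $W(X)$ is the
unit disk exactly when $M_X$ is, in addition, singular throughout $\T$. Comparing coefficients,
the equation $M_X=L^*L$ means
\begin{equation}\label{factor}
L_0^*L_0+L_1^*L_1=I\qquad\text{and}\qquad X=-2L_1^*L_0 .
\end{equation}

The next lemma is a form of the extremal Fej\'er--Riesz factorization \cite{Ando,DW}. The sign
of the matrix $Z$ will be important, so we give a proof.

\begin{lem}[Square factors]\label{square}
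For any pencil $K$ with $m$ columns, there exist an $m$-by-$m$ pencil $F$ and a matrix
$Z\succeq0$ such that
\[
F_0^*F_0=K_0^*K_0-Z,\qquad F_1^*F_1=K_1^*K_1+Z,\qquad F_0^*F_1=K_0^*K_1 .
\]
In particular, $F^*F=K^*K$.
\end{lem}

\begin{proof}
The set of matrices $Z\succeq0$ for which
\[
N(Z)=\begin{bmatrix}K_0^*K_0-Z&K_0^*K_1\\ K_1^*K_0&K_1^*K_1+Z\end{bmatrix}\succeq0
\]
is compact and contains zero. Choose a member $Z$ with largest trace. If $N(Z)$ had rank greater
than $m$, its range would contain a nonzero vector of the form $(y,0)\in\C^m\times\C^m$. We
would then have $N(Z+\tau yy^*)\succeq0$ for small $\tau>0$, a contradiction. Hence
$N(Z)=[F_0\ F_1]^*[F_0\ F_1]$ for some $m$-by-$m$ matrices $F_0$ and $F_1$.
\end{proof}

\begin{prop}[Triangular factors]\label{triangular}
If $X\in\Mn$ satisfies $r(X)\le1$, then $M_X=L^*L$ for some $n$-by-$n$ pencil $L$, and hence
\[
1-h_X(w)=\sigma\big(L(w)\big)^2\qquad(w\in\T).
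\]
After a unitary similarity transformation of $X$, we may take $L$ upper triangular.
\end{prop}

\begin{proof}
By the semidefinite representation of the numerical radius \cite{Ando,Mat}, there is a Hermitian
matrix $H$ such that
$\left[\begin{smallmatrix}I+H&X\\X^*&I-H\end{smallmatrix}\right]\succeq0$. Writing this matrix as
$2[L_1\ \,{-L_0}]^*[L_1\ \,{-L_0}]$ gives \eqref{factor}, and Lemma \ref{square} lets us take
$L$ square. By the generalized Schur decomposition \cite[\S7.7]{GVL}, there are unitary $U$ and
$V$ for which $UL_0V$ and $UL_1V$ are both upper triangular. The pencil $ULV$ is then a factor
of $M_{V^*XV}$.
\end{proof}

A factor with only $n-1$ rows forces $X$ into $\cB$. We need an approximate version of this
observation.

\begin{lem}[Rounding]\label{round}
If $X\in\Mn$ satisfies $r(X)=1$, then $d(X)<7/2$, and every $(n-1)$-by-$n$ pencil $K$ satisfies
\[
d(X)\le4\max_\T\|K^*K-M_X\| .
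\]
\end{lem}

\begin{proof}
We have $X^*X+XX^*=2\big(\Phi(X)^2+\Phi(iX)^2\big)\preceq4I$, so the squared moduli of the
entries lying in the first two rows or columns of $X$ sum to at most $8$. Replace these entries
by zero, except for the entry $x_{12}$, which we replace by the nearer of $\pm2$. The result is
the direct sum of $\left[\begin{smallmatrix}0&\pm2\\0&0\end{smallmatrix}\right]$ and a principal
submatrix of $X$, so it lies in $\cB$. Thus $d(X)\le\sqrt{8+4}<7/2$.

Denote the maximum in the statement by $\eta$. By the first part we may assume $\eta\le7/8$.
Write $K^*K=A-\Phi(w^*Y)$, where $A=K_0^*K_0+K_1^*K_1$ and $Y=-2K_1^*K_0$. Averaging
$\|K^*K-M_X\|^2$ over $\T$ gives
\[
\|A-I\|^2+\tfrac12\|Y-X\|^2\le\eta^2 .
\]
In particular, the eigenvalues of $A$ lie in $[\frac18,\frac{15}8]$. Put
$X'=A^{-1/2}YA^{-1/2}$. Then $M_{X'}$ has the factor $KA^{-1/2}$, with $n-1$ rows, so $X'\in\cB$
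and $\|X'\|_2\le2$. The matrix $R=A^{1/2}-I$ satisfies $\|R\|\le\frac34\|A-I\|$, and therefore
\[
\|Y-X'\|=\|RX'A^{1/2}+X'R\|\le2\big(\sqrt{15/8}+1\big)\|R\|\le3.6\,\|A-I\| .
\]
The Cauchy--Schwarz inequality now gives $\|X-X'\|\le\sqrt{3.6^2+2}\;\eta\le4\eta$.
\end{proof}

\section{Two-by-two blocks}\label{blocks}

Suppose that two consecutive diagonal entries of a triangular factor $L$ have size
$\sqrt\eps$, while the superdiagonal entry joining them has size one. Deleting either diagonal
entry makes $L$ singular, but may change $L^*L$ by about $\sqrt\eps$. The following result shows
that a change of order $\eps$ in $L^*L$ is enough. The new factor need not be close to the old
one.

\begin{prop}[Removing a row]\label{key}
Consider a contractive $m$-by-$m$ pencil $L$, with $m\ge2$, whose first two columns vanish below
a nonzero leading two-by-two block $B$. Let $\beta$ be the largest modulus of the eight
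coefficients of $B$, and suppose that
\[
\eps=\frac1\beta\max_\T|\det B|
\]
is at most $1/16$. Then there is an $(m-1)$-by-$m$ pencil $\hat L$ such that
\[
\|\hat L^*\hat L-L^*L\|\le16\eps\qquad\text{on }\T .
\]
\end{prop}

\begin{proof}
The statement is unaffected by exchanging the first two rows or the first two columns of $L$, or
by multiplying $L$ by a unimodular constant. It is also unaffected by exchanging $L_0$ and
$L_1$, which replaces $w$ by $w^*$ in $L^*L$. We may therefore assume that $\beta$ is the
coefficient of $w$ in the $(1,2)$ entry. The first row of $B$ then has the form
\[
\beta\,\big[\ \alpha(w-z)+\gamma\qquad w-z\ \big],
\qquad\text{where}\quad |z|\le1,\quad|\alpha|\le1,\quad|\gamma|\le2 .
\]
Write $L=[u\ K]$, where $u$ is the first column. The second column is $v=Ke_1$, where $e_1$ is
the first unit vector in $\C^{m-1}$.

We first approximate $u$ in terms of $K$. The vector polynomial
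\[
\Delta(w)=\big(\alpha(w-z)+\gamma\big)v(w)-(w-z)u(w)
\]
has second component $\beta^{-1}\det B(w)$, and its other components vanish. On the closed unit
disk we therefore have $\|\Delta\|\le\eps$, and also $\|\Delta'\|\le2\eps$, by Bernstein's
inequality for polynomials of degree two. Define the one-column pencil
\[
\tilde u=(\alpha K+\gamma K_1)e_1 .
\]
Since $v(w)=v(z)+(w-z)K_1e_1$, we have
\[
\Delta(w)=(w-z)\big(\tilde u(w)-u(w)\big)+\gamma v(z).
\]
Thus $\gamma v(z)=\Delta(z)$, and $\tilde u-u$ is a difference quotient of $\Delta$. It follows
that
\begin{equation}\label{approx}
\|\gamma v(z)\|\le\eps\qquad\text{and}\qquad\|\tilde u-u\|\le2\eps\quad\text{on }\T .
\end{equation}

Next we apply Lemma \ref{square} to $K$. We obtain a matrix $Z\succeq0$ and a square pencil $F$
of order $m-1$, which is contractive because $K$ is. The equations of that lemma give
\[
F(z)^*F(z)=K(z)^*K(z)-(1-|z|^2)Z\qquad\text{and}\qquad Z=K_0^*K(z)-F_0^*F(z).
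\]
Since $|z|\le1$, the first identity shows that $\|F(z)e_1\|\le\|v(z)\|$. The second then shows
that $\|Ze_1\|\le2\|v(z)\|$, so by \eqref{approx},
\begin{equation}\label{Zsmall}
\|\gamma Ze_1\|\le2\eps .
\end{equation}

Now build a first column from $F$ by the formula that built $\tilde u$ from $K$:
\[
\ell=(\alpha F+\gamma F_1)e_1,\qquad \hat L=[\ell\ F].
\]
On $\T$ we have $F^*F=K^*K$ and $F^*F_1=K^*K_1+w^*Z$. Hence
\begin{align*}
F^*\ell-K^*\tilde u&=\gamma w^*Ze_1,\\
\ell^*\ell-\tilde u^*\tilde u&=\big(2\RE(\alpha^*\gamma w^*)+|\gamma|^2\big)\,e_1^*Ze_1 .
\end{align*}
By \eqref{Zsmall}, these quantities have norm at most $2\eps$ and $8\eps$ respectively. Using
\eqref{approx} and the bound $\|L(w)\|_2\le\sqrt2$, we deduce
\begin{align*}
\|F^*\ell-K^*u\|&\le2\eps+2\sqrt2\,\eps\le5\eps,\\
|\ell^*\ell-u^*u|&\le8\eps+2\eps\big(2\sqrt2+2\eps\big)\le14\eps .
\end{align*}
The matrix $\hat L^*\hat L-L^*L$ vanishes outside its first row and column. Its norm is therefore
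at most $\sqrt{14^2+2\cdot5^2}\,\eps\le16\eps$.
\end{proof}

To combine estimates for several blocks, we use an elementary inequality.

\begin{lem}\label{product}
If a block upper triangular matrix $D$ has square diagonal blocks $D_0,\ldots,D_k$, and
$\|D\|_2\le\sqrt2$, then $\sigma(D)^2\ge2^{-k}\prod_{i=0}^k\sigma(D_i)^2$.
\end{lem}

\begin{proof}
We may assume that each $D_i$ is invertible. Write any unit vector as $x=\sum_i\xi_ix_i$, where
$x_i$ is a unit vector supported in block $i$. Let $y_i$ be the unit vector supported in that
block in the direction of $D_ix_i$. The matrix $D'=(y_i^*Dx_j)$ is upper triangular of order
$k+1$, has diagonal entries $\|D_ix_i\|$, and satisfies $\|D'\|_2\le\sqrt2$. Hence
\[
\|Dx\|\ge\|D'\xi\|\ge\sigma(D')\ge2^{-k/2}|\det D'|\ge2^{-k/2}\prod_i\sigma(D_i).\qedhere
\]
\end{proof}

\section{The distance to the disk matrices}\label{global}

The \emph{Mahler measure} $\mu(p)$ of a nonzero polynomial, or trigonometric polynomial, is the
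geometric mean of $|p|$ on $\T$. It is multiplicative, and $\mu(p)^2$ is at most the mean of
$|p|^2$. For $p(w)=c\prod_j(w-z_j)$, Jensen's formula gives $\mu(p)=|c|\prod_j\max\{1,|z_j|\}$,
so
\begin{equation}\label{mahler}
\max_\T|p|\le2^{\deg p}\mu(p).
\end{equation}
A \emph{compression} of $X\in\Mn$ of order $j$ is a matrix $V^*XV$, where $V$ is an $n$-by-$j$
matrix with orthonormal columns. The following estimate yields both the global and the local
bounds.

\begin{prop}\label{engine}
Suppose that $X\in\Mn\setminus\cA$ satisfies $r(X)=1$, and let $1\le j<n$. There exist a
compression $Y$ of $X$ of order $j$, and a polynomial $p$ of degree at most $n$ with $\mu(p)=1$,
such that
\[
1-h_X(w)\ \ge\ 2^{2-j}\,\mu(\det M_Y)\,\Big(\frac{d(X)}{2^{11}}\Big)^{n-j}\,|p(w)|^2
\qquad\text{for all }w\in\T .
\]
\end{prop}

\begin{proof}
Put $\kappa=2^{-11}d(X)$. By Proposition \ref{triangular} we may assume that $M_X=L^*L$, where
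$L$ is square, contractive and upper triangular. Since $X\notin\cB$, the polynomial $\det L$ is
nonzero. Partition the diagonal of $L$ into a leading block $C$ of order $j$, followed by
$k\ge1$ further blocks. These all have order two, except that the last has order one if $n-j$ is
odd. For each block $B$, including $C$, set $p_B=\det B/\mu(\det B)$.

Let $Y$ be the leading principal submatrix of $X$ of order $j$. Then $C^*C=M_Y$, and since
$\|C(w)\|_2^2\le2$, on $\T$ we have
\[
\sigma(C)^2\ge2^{1-j}|\det C|^2=2^{1-j}\mu(\det M_Y)\,|p_C|^2 .
\]

Now consider a later block $B$ of order two, and define $\beta$ and $\eps$ as in Proposition
\ref{key}. We claim that $d(X)\le64\eps$. If $\eps>1/16$, this follows from the bound
$d(X)<7/2$. Otherwise, apply Proposition \ref{key} to the trailing principal submatrix of $L$
that begins with $B$. The entries of $L$ to the left of that submatrix are zero. Replacing its
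rows by those of $[0\ \hat L]$ therefore gives an $(n-1)$-by-$n$ pencil $K$ with
$\|K^*K-M_X\|\le16\eps$ on $\T$, and the claim follows from Lemma \ref{round}. On $\T$ we have
$\|B\|_2\le4\beta$, while \eqref{mahler} gives $\mu(\det B)\ge\beta\eps/4$. Consequently
\[
\sigma(B)^2=\frac{|\det B|^2}{\|B\|_2^2}\ge\Big(\frac{\eps}{16}\Big)^2|p_B|^2
\ge4\kappa^2|p_B|^2 .
\]
(The resulting inequality is trivial at any point where $B$ vanishes.)

If the last block $B$ has order one, we instead let $K$ be $L$ without its last row. Lemma
\ref{round} and \eqref{mahler} give $d(X)\le4\max_\T|B|^2\le16\mu(B)^2$, so
\[
\sigma(B)^2=\mu(B)^2|p_B|^2\ge4\kappa\,|p_B|^2 .
\]

Let $p=\det L/\mu(\det L)$, the product of all the polynomials $p_B$. Lemma \ref{product} yields
\[
1-h_X=\sigma(L)^2\ge2^{-k}\cdot2^{1-j}\mu(\det M_Y)\cdot4^k\kappa^{n-j}\,|p|^2 ,
\]
and the result follows because $k\ge1$.
\end{proof}

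\begin{thm}[Quantitative Anderson theorem]\label{quant}
For any matrix $X\in\Mn$ with $r(X)=1$, there is a polynomial $p$ of degree at most $n$, with
$\mu(p)=1$, such that
\[
1-h_X(w)\ \ge\ \Big(\frac{d(X)}{2^{11}}\Big)^{n-1}|p(w)|^2\qquad\text{for all }w\in\T .
\]
\end{thm}

\begin{proof}
If $X\in\cA$, take $p=1$. Otherwise apply Proposition \ref{engine} with $j=1$. The compression
$Y$ is a scalar of modulus at most one, so $M_Y=|b_0+b_1w|^2$ with $|b_0|^2+|b_1|^2=1$. Hence
$\mu(M_Y)=\max\{|b_0|^2,|b_1|^2\}\ge\frac12$.
\end{proof}

Since $p$ has at most $n$ zeros, Theorem \ref{anderson} is an immediate consequence. So is our
main result.

\begin{thm}[Sharp error bound]\label{main}
Let $w_0,\ldots,w_n$ be equally spaced points of $\T$. Every matrix $X\in\Mn$ with $r(X)=1$
satisfies
\[
d(X)\ \le\ 2^{11}\max_{0\le i\le n}\big(1-h_X(w_i)\big)^{1/(n-1)}\ \le\ 2^{11}\,\delta(X)^{1/(n-1)} .
\]
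On the other hand, for each $n\ge2$ and each $\theta>1/(n-1)$, the ratio $d(X)/\delta(X)^\theta$
is unbounded on the matrices $X\in\Mn\setminus\cA$ with $r(X)=1$.
\end{thm}

\begin{proof}
The polynomial $p$ in Theorem \ref{quant} has degree at most $n$. The average of $|p|^2$ over the
points $w_i$ therefore equals its mean over $\T$, which is at least $\mu(p)^2=1$. Hence
$|p(w_i)|\ge1$ for some $i$, and the inequalities follow. For the matrices of Proposition
\ref{example}, the ratio is at least $4^{-\theta}s^{1-(n-1)\theta}$, which is unbounded as
$s\downarrow0$.
\end{proof}

The number of points is also sharp, by the last statement of Proposition \ref{example}.

\section{Local exponents and strong certification}\label{local}

We say that the \emph{error bound holds with exponent} $\theta>0$ at a disk matrix $\hat X$ if,
for some constant $c$, we have $d(X)\le c\,\delta(X)^\theta$ for all $X$ near $\hat X$.

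For a nonzero disk matrix $\hat X$, let $q(\hat X)$ be the least order of a compression having
the same field of values. Clearly $2\le q(\hat X)\le n$. Suppose that the largest eigenvalue of
$\Phi(w^*\hat X)$ is simple for all $w\in\T$. Then $V^*\hat XV$ has the same support function as
$\hat X$ exactly when the range of $V$ contains all the corresponding eigenvectors. In this case,
therefore, $q(\hat X)$ is the complex dimension of their span.

\begin{thm}[Local error bounds]\label{ladder}
At any nonzero disk matrix $\hat X\in\Mn$, the error bound holds with exponent
$1/(n-q(\hat X)+1)$. For each $q=2,\ldots,n$, there is a disk matrix $\hat X\in\Mn$ with
$q(\hat X)=q$ at which it holds with no larger exponent.
\end{thm}

\begin{proof}
By homogeneity we may assume $\hat X\in\cB$, and consider only nearby matrices $X\notin\cA$ with
$r(X)=1$. Let $j=q(\hat X)-1$. If $Y$ is a compression of $\hat X$ of order $j$, then $W(Y)$ is a
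proper subset of the unit disk, so $\max_\T\det M_Y>0$. By continuity and compactness, this
maximum has a positive lower bound $c_0$ valid for all compressions $Y$ of order $j$ of all
matrices near $\hat X$. The function $w^j\det M_Y$ is a polynomial of degree at most $2j$, so
\eqref{mahler} gives $\mu(\det M_Y)\ge4^{-j}c_0$. The first claim now follows from Proposition
\ref{engine}, applied at a point where $|p|\ge1$.

For the second claim, let $X_s=S(1,\ldots,1,s,\ldots,s)$, where $0\le s\le1$ and the weight $s$
occurs $n-q+1$ times. The disk matrix $X_0$ is the direct sum of a nilpotent Jordan block of
order $q$ and a zero matrix. The largest eigenvalue of $\Phi(w^*X_0)$ is simple, with an
eigenvector $(g_1w,\ldots,g_qw^q,0,\ldots,0)^T$ for positive constants $g_i$. Hence $q(X_0)=q$.
Expanding the determinant, as in \cite[Prop.~2.5]{CKLN}, gives
\[
\det\big(\lambda I-\Phi(w^*X_s)\big)=\chi_s(\lambda)-2^{1-n}s^{n-q+1}\RE w^n ,
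\]
where $\chi_s(\lambda)$ is a polynomial in $s$ and $\lambda$ that does not involve $w$. As
$s\downarrow0$, the function $h_{X_s}$ converges uniformly to $r(X_0)$, which is a simple zero of
$\chi_0$. The mean value theorem then shows that $\delta(X_s)=O(s^{n-q+1})$. However,
$d(X_s)=s$ by \eqref{shiftdist}.
\end{proof}

To show that the linear bound fails at every nonzero disk matrix that is not strongly certified,
we count dimensions. The first statement below is a variant of Crouzeix's parametrization
\cite{Cro}. Dimensions of sets are real, and we use the standard properties of semi-algebraic
dimension in \cite{BCR}.

\begin{lem}\label{dimension}
The set $\cB$ consists of the matrices $X$ for which $M_X=L^*L$ for some $(n-1)$-by-$n$ pencil
$L$. Consequently $\dim\cA\le2n^2-2n$.
\end{lem}

\begin{proof}
We have already noted that such matrices lie in $\cB$. Conversely, for $X\in\cB$, a triangular
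factor from Proposition \ref{triangular} has identically zero determinant. Hence some diagonal
entry, say the $j$th, is zero. The last $n-j+1$ rows are then supported in the last $n-j$
columns, and Lemma \ref{square} lets us replace them by $n-j$ rows.

Thus $\cB$ is the image, under the map $L\mapsto-2L_1^*L_0$, of the set of $(n-1)$-by-$n$
pencils satisfying $L_0^*L_0+L_1^*L_1=I$. That set is a complex Stiefel manifold, of dimension
$3n^2-4n$. The pencils for which $[L_0\ L_1]$ has full row rank are dense in it: perturb $L$, and
then restore the normalization by multiplying on the right by $(L_0^*L_0+L_1^*L_1)^{-1/2}$. On
this dense subset the unitary group of order $n-1$ acts freely from the left, without changing
the image. The image of the subset, and hence its closure $\cB$, therefore has dimension at most
$3n^2-4n-(n-1)^2=2n^2-2n-1$. Finally, $\cA$ consists of the nonnegative multiples of elements of
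$\cB$.
\end{proof}

\begin{thm}[Linear bounds and strong certification]\label{dichotomy}
For any nonzero disk matrix $\hat X\in\Mn$, the following statements are equivalent.
\begin{enumerate}
\item[\rm(i)] $\hat X$ is strongly certified.
\item[\rm(ii)] $q(\hat X)=n$.
\item[\rm(iii)] The error bound holds at $\hat X$ with exponent $1$.
\item[\rm(iv)] The error bound holds at $\hat X$ with some exponent $\theta>1/2$.
\end{enumerate}
\end{thm}

\begin{proof}
The vectors $Gf(w)$ span $\C^n$ when $G$ is invertible, so (i) implies (ii). Theorem
\ref{ladder} shows that (ii) implies (iii), which implies (iv).

Suppose that (iv) holds but (i) fails. We may assume $\hat X\in\cB$, and write
$M_{\hat X}=L^*L$ with $L$ of size $(n-1)$-by-$n$. If $\zeta_0L_0+\zeta_1L_1$ had full row rank
for every nonzero $\zeta\in\C^2$, then the Kronecker form of $L$ \cite[Ch.~XII]{Gan} would be a
single bidiagonal block. The null space of $L(w)$ for $w\in\T$ would then be spanned by $Gf(w)$,
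for some invertible $G$, and (i) would hold. Hence there is a unit vector $y$ for which $y^*L_0$
and $y^*L_1$ are linearly dependent. Multiplying $L$ on both sides by unitary matrices, which
changes $\hat X$ by a unitary similarity, we may assume that the last row of $L$ vanishes outside
the last column. By \eqref{factor} the first column is nonzero, so $n\ge3$, and
\[
L=\begin{bmatrix}P&u&v\\0&0&b\end{bmatrix},
\]
where $P$ is a square pencil of order $n-2$, $u$ and $v$ are columns, and $b$ is scalar.

After an arbitrarily small perturbation of $P$ and $b$, neither $\det P$ nor $b$ has a zero on
$\T$. For each $w\in\T$, the null space of the perturbed pencil is then spanned by the vector
$\big(-(\operatorname{adj}P)u,\ \det P,\ 0\big)$, a polynomial of degree at most $n-2$. Restore
the normalization as in the proof of Lemma \ref{dimension}. We obtain a matrix $X\in\cB$ for
which the largest eigenvalue of $\Phi(w^*X)$ is always simple, with a polynomial eigenvector
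$g(w)$ of degree at most $n-2$. We choose $X$ so close to $\hat X$ that the error bound holds at
$X$ with exponent $\theta$.

The real-linear map sending $E\in\Mn$ to the function $\RE\big(w^*g(w)^*Eg(w)\big)$ takes values
in the real trigonometric polynomials of degree at most $n-1$, a space of dimension $2n-1$. Its
kernel $\mathcal N$ therefore satisfies
\begin{equation}\label{toobig}
\dim\mathcal N\ge2n^2-2n+1>\dim\cA .
\end{equation}
Fix $E\in\mathcal N$. For every $w\in\T$, the derivative of $h_{X+\tau E}(w)$ at $\tau=0$ is
zero. The gap below the largest eigenvalue of $\Phi(w^*X)$ is bounded away from zero on $\T$, so
$\delta(X+\tau E)=O(\tau^2)$. The error bound gives $d(X+\tau E)=O(\tau^{2\theta})=o(\tau)$ as
$\tau\downarrow0$.

It follows that $\{0\}\times\mathcal N$ lies in $(\operatorname{cl}\mathcal S)\setminus\mathcal S$,
where
\[
\mathcal S=\{(\tau,E):\tau>0,\ X+\tau E\in\cA\}.
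\]
The set $\mathcal S$ is semi-algebraic, of dimension $\dim\cA+1$, so
$(\operatorname{cl}\mathcal S)\setminus\mathcal S$ has dimension at most $\dim\cA$
\cite[\S2.8]{BCR}. This contradicts \eqref{toobig}.
\end{proof}

\subsection*{The three-by-three case}
Theorems \ref{ladder} and \ref{dichotomy} show that the best exponent is exactly $1/2$ whenever
$q(\hat X)=n-1$. For $n=3$, this covers every nonzero disk matrix that is not strongly certified.
Comparing with the classification in \cite[\S9]{LO}, we find that the linear bound holds at the
nonzero disk matrices where the numerical radius is partly smooth relative to $\cA$, and that at
all other nonzero disk matrices the best exponent is $1/2$.

\section{Invertible matrices}\label{invertible}

The matrices of Section \ref{examples} are far from $\cA$ because they are far from singular.
Among matrices with that property, they are nearly as round as possible.

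\begin{thm}[Least distortion of an invertible matrix]\label{rate}
Let $t\ge0$ and $s=1/\cosh t$. Let $\delta_n(s)$ be the least distortion of a matrix $X\in\Mn$
with $r(X)=1$ and $\sigma(X)\ge s$. Then
\[
\frac{e^{-nt}}{4n^2}\le\delta_n(s)\le4e^{-(n-1)t},
\qquad\text{and hence}\qquad
\lim_{n\to\infty}\delta_n(s)^{1/n}=\frac{s}{1+\sqrt{1-s^2}} .
\]
\end{thm}

\begin{proof}
Proposition \ref{example} gives the upper bound. For the lower bound, consider any admissible
$X$, and note that $\delta(X)>0$. For $\rho\ge1$, define
\[
\nu(\rho)=\mu\Big(\det\big(\rho I-\Phi(w^*X)\big)\Big).
\]
Applying Proposition \ref{triangular} to $X/\rho$, we can write $\rho I-\Phi(w^*X)=L^*L$, where
$L$ is square, $L_0^*L_0+L_1^*L_1=\rho I$, and $X=-2L_1^*L_0$. Both coefficients of $L$ are
invertible, so $\det L$ has $n$ zeros $z_j$, with $\prod_j|z_j|=|\det L_0/\det L_1|$. Jensen's
formula gives
\begin{equation}\label{nu}
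\nu(\rho)=|\det L_1|^2\prod_j\max\{1,|z_j|^2\}=|\det(X/2)|\prod_j\max\{|z_j|,|z_j|^{-1}\}.
\end{equation}
In particular, $\nu(1)\ge|\det(X/2)|>0$.

Now take $\rho=\cosh(2/n)$, and put $a=\|L_0\|_2$ and $b=\sigma(L_1)$. Then $a^2+b^2=\rho$ and
$s\le\sigma(X)\le2ab$, so
\[
\frac12\Big(\frac ab+\frac ba\Big)\le\frac\rho s=\cosh t\,\cosh\frac2n\le\cosh\Big(t+\frac2n\Big).
\]
Hence $|z_j|\le\|L_1^{-1}L_0\|_2\le a/b\le e^{t+2/n}$. Exchanging the roles of $L_0$ and $L_1$
gives the same bound for $|z_j|^{-1}$. By \eqref{nu}, therefore, $\nu(\rho)\le e^{nt+2}\nu(1)$.

On the other hand, the smallest eigenvalue of $M_X(w)$ is always at most $\delta(X)$. Adding
$(\rho-1)I$ raises that eigenvalue to at least $\rho-1$, and increases the others, so
$\nu(\rho)\ge\nu(1)(\rho-1)/\delta(X)$. Since $\rho-1\ge2/n^2$, we conclude that
\[
\delta(X)\ge\frac{2}{n^2}\,e^{-nt-2}\ge\frac{e^{-nt}}{4n^2}.
\]
The limit follows, because $e^{-t}=s/(1+\sqrt{1-s^2})$.
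\end{proof}

\section{Concluding Remarks}

Among nonzero disk matrices, those studied by Lewis and Overton are precisely the ones near which
distortion controls distance linearly. Globally, the control weakens to the exponent $1/(n-1)$,
and no further. A numerical test based on distortion alone therefore needs, in the worst case, a
tolerance that is exponentially small in the dimension.

Some questions remain. We have not tried to optimize the constant $2^{11}$; Proposition
\ref{example}, with $s\downarrow0$, shows that any constant valid for all $n$ is at least $2$. At
an individual disk matrix with $q(\hat X)\le n-2$, we have in general located the best exponent
only between $1/(n-q(\hat X)+1)$ and $1/2$. Finally, although our examples are real, the proof of
the upper bound uses a complex triangular form, so it does not address the distance from a real
matrix to the real disk matrices.

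\end{document}
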